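# Empirical Error Estimates for Spectral Sparsification at Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsified graph is most useful when it approximates every cut, eigenvalue and quadratic form of the original graph at once. Wang and Lopes (2025) proposed bootstrap estimates of sparsification error, with guarantees for the Frobenius norm and for lists of cut queries. To cover all cuts of an $n$-vertex graph, their theorem needs $N\gg n^{12}$ sampled edges. We prove that the bootstrap consistently estimates the distribution of the relative spectral error once $N\gg n\log^2 n$, for every connected weighted graph under effective-resistance sampling. This gives simultaneous confidence intervals for all quadratic forms with asymptotically exact coverage, and hence valid intervals for all cuts and eigenvalues. The threshold $n\log^2 n$ is sharp.

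## 1 INTRODUCTION

The standard measure of quality for a sparsified Laplacian $\hat L$ is the least $\epsilon$ with $(1-\epsilon)L\preceq\hat L\preceq(1+\epsilon)L$. When $N$ edges are sampled by effective resistance, this error is $O(\sqrt{n\log (n)/N})$ (Spielman and Srivastava, 2011). Such a bound does not identify the error quantiles for the graph at hand.

Wang and Lopes (2025) proposed estimating error quantiles by resampling the sampled edges. Their Theorem 1 gives simultaneous confidence intervals (CIs) for a family $\mathcal C$ of cuts under edge-weight sampling, provided that
$$\log(N|\mathcal C|)^5=o\big(\sqrt N\,\eta(\mathcal C)\big).\tag{1}$$
Here $\eta(\mathcal C)$ is the minimum of $c(1-c)$ over the fractions $c$ of total weight carried by the cuts in $\mathcal C$. For the family of all nontrivial cuts, $\eta\le 2/n$, so (1) forces $N\gg n^{12}$. Their Theorem 2 treats the Frobenius norm. They study the operator norm and eigenvalues only experimentally.

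This paper makes three contributions. **(1)** We prove asymptotically exact bootstrap coverage for the relative spectral error, and hence valid coverage for all cuts, when $N\gg n\log^2n$. **(2)** We prove a corresponding result for $\|\hat L-L\|_{\rm op}$. **(3)** We compute the limiting coverage on trees when $N\asymp n\log^2n$, which shows that the threshold cannot be lowered.

**Preliminaries.** Let $G=(V,E,w)$ be a connected graph on $n$ vertices with positive weights. Its Laplacian is $L=\sum_e w(e)\Delta_e$, where $x^\top\Delta_{\{i,j\}}x=(x_i-x_j)^2$. The degrees are $d_i=L_{ii}$, and the effective resistances are $R(e)=\operatorname{tr}(L^+\Delta_e)$.

Given positive probabilities $p(e)$, let $Q_1,\dots,Q_N$ be i.i.d. matrices equal to $(w(e)/p(e))\Delta_e$ with probability $p(e)$. Put $\hat L=\frac1N\sum_iQ_i$. Edge-weight (EW) sampling uses $p(e)\propto w(e)$, and effective-resistance (ER) sampling uses $p(e)\propto w(e)R(e)$.

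**Error functionals.** We consider $\psi_{\rm op}(\hat L,L)=\|\hat L-L\|_{\rm op}$ and
$$\psi_{\rm rel}(\hat L,L)=\min\{\epsilon\ge0:\ (1-\epsilon)L\preceq \hat L\preceq(1+\epsilon)L\}.$$

**Related work and novelty.** Gaussian approximation over rectangles, which underlies (1), has been sharpened by Lopes and Masini (2026), Chernozhukov et al. (2026), and He and Cheng (2026). The last paper attains the optimal general rate. For all cuts, however, even that bound vanishes only if $N\gg n^3$, which exceeds the number of edges.

The operator-norm bootstrap theorems of Lopes, Erichson and Mahoney (2023) assume decaying population eigenvalues, whereas the population matrix for $\psi_{\rm rel}$ is the identity. Brailovskaya and van Handel (2024) and Tropp (2026) compare spectra of independent sums with Gaussian models. Coverage statements also require anti-concentration for those models. Campbell, Luh and O'Rourke (2026) obtain Gumbel limits for Laplacians of Wigner matrices, whose edge weights are i.i.d.

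Our main new ingredient is an anti-concentration and smoothing theorem for Gaussian series with rank-one coefficients (Proposition C.1). Its proof uses the perturbation idea of Ding, Eldan and Zhai (2015) for near-maximizers, Chebyshev filters familiar from the Lanczos method, and a version of Nazarov's (2003) inequality.

The comparison step also has antecedents. Third-moment matching for the bootstrap follows Deng and Zhang (2020), and a related Bernoulli thinning appears in Aronow and Lopatto (2026). Stahl's theorem was used to control trace exponentials by Carmon et al. (2019), and with Lindeberg's method by Tropp (2026). A $\log^2$ condition for bootstrap calibration of individual tests appears in Fan, Hall and Yao (2007).

**Notation and terminology.** We write $d_{\rm K}$ for Kolmogorov distance and $\mathcal L(\cdot\,|Q)$ for the conditional law given $Q_1,\dots,Q_N$. "With high probability" (w.h.p.) means with probability tending to one.

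## 2 METHODS

We use one level of resampling, as in Algorithm 2 of Wang and Lopes, with a spectral statistic in place of their maximum over cuts.

---

**Algorithm 1** (Quantile estimate for spectral error)

**Input:** $Q_1,\dots,Q_N$, an integer $B$, a level $\alpha\in(0,1)$, and $\psi\in\{\psi_{\rm rel},\psi_{\rm op}\}$.

**for** $j=1,\dots,B$ **do:**

- Draw multinomial counts $(W_1,\dots,W_N)$ with $N$ trials and equal probabilities.
- Set $\hat L^*=\frac1N\sum_iW_iQ_i$ and $\varepsilon_j^*=\psi(\hat L^*,\hat L)$.

**Output:** the empirical $(1-\alpha)$-quantile $\hat q_{1-\alpha}$ of $\varepsilon_1^*,\dots,\varepsilon_B^*$.

---

Each iteration is an extreme eigenvalue problem for Laplacians with at most $N$ edges. It needs no access to $G$.

**Simultaneous confidence intervals.** For $\psi=\psi_{\rm rel}$ and $x\in\mathbb R^n$, define
$$\hat{\mathcal I}(x)=\Big[\frac{x^\top\hat Lx}{1+\hat q_{1-\alpha}},\ \frac{x^\top\hat Lx}{1-\hat q_{1-\alpha}}\Big],$$
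with upper endpoint $\infty$ if $\hat q_{1-\alpha}\ge1$. These intervals contain $x^\top Lx$ for every $x$ exactly when $\psi_{\rm rel}(\hat L,L)\le\hat q_{1-\alpha}$. Binary vectors $x$ give the cut values. On the same event, the Courant–Fischer theorem places every $\lambda_j(L)$ in the corresponding interval around $\lambda_j(\hat L)$.

## 3 THEORETICAL RESULTS

**Setting for theoretical results.** The graph, the sampling probabilities, $N$ and $B$ all depend on $n$. Limits are taken as $n\to\infty$, with $\alpha$ fixed and $B\to\infty$.

**Relative spectral error.** Define
$$\mu=\max_{e\in E}\frac{w(e)R(e)}{p(e)},\qquad \pi(i)=\sum_{e\ni i}p(e).$$

**Theorem 1.** *Suppose that $\mu\log^2n=o(N)$ and that, for some constant $\kappa\ge1$,*
$$\text{at least } n^{1/\kappa}\text{ vertices satisfy }\pi(i)\le\kappa/\mu.\tag{2}$$
*Under ER sampling, these hypotheses hold for every sequence of connected graphs whenever $n\log^2n=o(N)$. Then, for $\psi=\psi_{\rm rel}$,*
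$$d_{\rm K}\big(\mathcal L(\psi(\hat L^*,\hat L)|Q),\,\mathcal L(\psi(\hat L,L))\big)\xrightarrow{\mathbf P}0,\qquad \mathbf P\big(\psi(\hat L,L)\le\hat q_{1-\alpha}\big)\to1-\alpha.\tag{3}$$
*In particular,*
$$\mathbf P\Big(\bigcap_{x\in\mathbb R^n}\big\{x^\top Lx\in\hat{\mathcal I}(x)\big\}\Big)\to1-\alpha .$$
*Moreover, for some $c=c(\kappa)>0$, w.h.p.*
$$\hat q_{1-\alpha}\le3\sqrt{\frac{\mu\log n}{N}}\qquad\text{and}\qquad \max_i\Big|\frac{\hat L_{ii}}{L_{ii}}-1\Big|\ge c\sqrt{\frac{\mu\log n}{N}}.\tag{4}$$

**Remarks.** Since $\sum_ew(e)R(e)=n-1$, we have $\mu\ge n-1$, with equality for ER sampling. Since $\sum_i\pi(i)=2$, at least half the vertices have $\pi(i)\le4/n$. So (2) is automatic whenever $\mu=O(n)$, including when resistances are known only up to a constant factor.

For EW sampling, suppose the normalized Laplacian has spectral gap at least a constant $\lambda_0>0$. Then $R(e)\le2/(\lambda_0d_{\min})$, so $\mu\le2/(\lambda_0\eta)$, where $\eta$ refers to all nontrivial cuts. Condition (2) holds if $n^c$ vertices have degree $O(d_{\min})$, for some $c>0$. For such graphs, $\log^2n=o(N\eta)$ takes the place of (1).

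For cuts alone, the limiting coverage is at least $1-\alpha$ and may be larger. By (4), this costs only a constant factor in the relative radius, because single-vertex cuts already have errors of that order.

**Error estimates for the operator norm.**

**Theorem 2.** *Under EW sampling, suppose at least $n^{1/\kappa}$ vertices have $d_i\ge d_{\max}/\kappa$, for a constant $\kappa\ge1$. If $(\operatorname{tr}L/d_{\max})\log^2n=o(N)$, then (3) holds for $\psi=\psi_{\rm op}$.*

**Sharpness of the sample size.**

**Theorem 3.** *Let $G$ be any weighted tree, sampled by ER, and suppose $N/(n\log^2n)\to\gamma\in(0,\infty)$. Then*
$$\mathbf P\big(\psi_{\rm rel}(\hat L,L)\le\hat q_{1-\alpha}\big)\to(1-\alpha)^{\exp(-1/(2\gamma))}>1-\alpha .$$

**Remarks.** Thus $o(N)$ cannot be replaced by $O(N)$ in Theorem 1. On unweighted trees ER and EW sampling coincide, so this applies to both schemes.

## 4 CONCLUSION

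A single bootstrap loop calibrates the spectral error of ER sampling on every connected graph, with a sharp threshold of $n\log^2n$ samples. The guarantees are asymptotic and give no rate. We have not analyzed the double bootstrap of Wang and Lopes, or the relative error when (2) fails. For a short list of cuts, their studentized intervals can be narrower than ours.

## References

- Aronow, Lopatto (2026). arXiv:2609.07067.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities.*
- Brailovskaya, van Handel (2024). Universality and sharp matrix concentration inequalities. *GAFA.*
- Campbell, Luh, O'Rourke (2026). arXiv:2610.09076.
- Carmon, Duchi, Sidford, Tian (2019). A rank-1 sketch for matrix multiplicative weights. *COLT.*
- Chernozhukov, Chetverikov, Kato, Koike (2026). arXiv:2611.21474.
- Deng, Zhang (2020). Beyond Gaussian approximation. *Ann. Statist.*
- Ding, Eldan, Zhai (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*
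- Fan, Hall, Yao (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *JASA.*
- He, Cheng (2026). arXiv:2612.19649.
- Janson (1997). *Gaussian Hilbert Spaces.*
- Lopes, Erichson, Mahoney (2023). Bootstrapping the operator norm in high dimensions. *Bernoulli.*
- Lopes, Masini (2026). arXiv:2611.17923.
- Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *GAFA Seminar Notes.*
- Spielman, Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
- Stahl (2013). Proof of the BMV conjecture. *Acta Math.*
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tropp (2026). arXiv:2603.04365.
- Wang, Lopes (2025). Empirical error estimates for graph sparsification. *AISTATS*; arXiv:2503.08031.

# Supplementary material

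Appendix A sets up a common normalization. Appendix B proves Theorems 1 and 2, using the Gaussian result of Appendix C. Appendix D proves Theorem 3, and Appendix E states the published results we use.

## A Notation and conventions in proofs

Put $\ell=\log n$, $t=\sqrt\ell$ and $J=\operatorname{diag}(1,-1)$. Norms are Euclidean or operator norms. Inequalities are asserted for large $n$, and constants $c,C>0$ do not depend on $n$. For symmetric $M$, let
$$F_\beta(M)=\beta^{-1}\log\operatorname{tr}e^{\beta M},\qquad \rho_\beta(M)=e^{\beta M}/\operatorname{tr}e^{\beta M}.$$

For Theorem 1, work on the range of $L$ and put $\tilde Q_i=L^{+/2}Q_iL^{+/2}$. For Theorem 2, put $\tilde Q_i=Q_i/\|L\|$ and redefine $\mu=\operatorname{tr}L/\|L\|$, recalling that $d_{\max}\le\|L\|\le2d_{\max}$.

In both cases, $\tilde Q_i=a_ev_ev_e^\top$ with probability $p(e)$, where $\|v_e\|=1$, $a_e\le\mu$ and $\mathbf E\tilde Q_i\preceq I$. Define
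$$r=\sqrt{\mu/N},\qquad X_i=\frac{\tilde Q_i-\mathbf E\tilde Q_i}{\sqrt{N\mu}},\qquad S=\sum_iX_i,\qquad S^*=\sum_i(W_i-1)X_i .$$
The hypotheses give
$$\|X_i\|\le r,\qquad N\,\mathbf EX_i^2\preceq I,\qquad r\ell\to0,\qquad Nr^2\ge n^c.\tag{5}$$
By Lemma E.1, $\|S\|\le3t$ w.h.p. Also, $\psi(\hat L,L)=r\|S\|$, and for $x\ge0$,
$$\psi(\hat L^*,\hat L)\le rx\iff\lambda_{\max}(J\otimes S^*-\epsilon I_2\otimes S)\le x.\tag{6}$$
Here $\epsilon=0$ for $\psi_{\rm op}$. For $\psi_{\rm rel}$ we take $\epsilon=rx$, since the left side means $\pm rS^*\preceq rx(I+rS)$.

Finally, put $\tau_e=p(e)a_e^2/\mu$ and
$$Z(h)=\sum_eh_e\sqrt{\tau_e}\,v_ev_e^\top,\qquad \sigma(u)^2=\sum_e\tau_e\langle v_e,u\rangle^4.$$
For unit vectors $u$,
$$\sum_e\tau_ev_ev_e^\top\preceq I,\qquad |u^\top Z(h)u|\le\|h\|\sigma(u)\le\|h\|.\tag{7}$$
Write $Z=Z(g)$ for a standard Gaussian vector $g$. The Gaussian matrix with the covariance of $S$ is $Z-g_0\mathbf E\tilde Q_1/\sqrt\mu$, where $g_0=\sum_e\sqrt{p(e)}g_e$. Its second term has norm $o_{\mathbf P}(1/t)$.

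## B Proof of Theorems 1 and 2

Take $b$ from Lemma B.1 and set $\vartheta=(b/24)^2$. Independently of each other and of the sample, let:

- $Y_i$ be centered Gaussian matrices with the covariance of $X_i$;
- $\zeta_i$ equal $1/\vartheta$ with probability $\vartheta^3$, and $0$ otherwise;
- $1+\xi_i$ be Poisson with mean one.

Define
$$H=\sum_i\big(\zeta_iX_i+\sqrt{1-\vartheta}\,Y_i\big),\qquad S^\circ=\sum_i(\xi_iJ-\epsilon I_2)\otimes X_i.$$
Since $\mathbf E\zeta_i^2=\vartheta$ and $\mathbf E\zeta_i^3=1$, the summands of $H$ and $S$ have the same first three moment tensors.

By Lemma E.1, $A=\sum_i\zeta_iX_i$ has norm at most $3\sqrt\vartheta\,t=bt/8$ w.h.p. Condition on $A$ and apply Proposition C.1 to $\pm(A+\sqrt{1-\vartheta}Z)$. Note that $F_\beta(J\otimes H)\le\max_\pm F_\beta(\pm H)+\beta^{-1}\log2$. Hence, for each $\delta\in(0,1)$, there is a constant $K$ such that, with $\beta=Kt$,
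$$\mathbf P\big(F_\beta(J\otimes H)-\|H\|>\delta/t\big)+\sup_x\mathbf P\big(\big|\|H\|-x\big|\le3\delta/t\big)\le C_b\,\delta.\tag{8}$$

Fix any deterministic sequence $x=x_n\in[0,3t]$. Put $\underline F=2F_{2\beta}-F_\beta$, so that
$$2\lambda_{\max}-F_\beta\le\underline F\le\lambda_{\max}\le F_\beta .$$
Let $\phi_0$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Set
$$h_-=\phi_0\big(t(F_\beta-x)/\delta+2\big),\qquad h_+=\phi_0\big(t(\underline F-x)/\delta-1\big).$$
Then
$$h_-\le1\{\lambda_{\max}\le x-\delta/t\}\le1\{\lambda_{\max}\le x+\delta/t\}\le h_+.$$
If $F_\beta-\lambda_{\max}\le\delta/t$ and $|\lambda_{\max}-x|>3\delta/t$, then $h_+=h_-$. So (8) gives $\mathbf E(h_+-h_-)(J\otimes H)\le C_b\delta$.

By (6) and Lemmas B.2 and B.3, each of
$$\mathbf P(\|S\|<x),\qquad\mathbf P(\|S\|\le x),\qquad\mathbf P\big(\psi(\hat L^*,\hat L)\le rx\,|\,Q\big)$$
lies between $\mathbf Eh_-(J\otimes H)-o_{\mathbf P}(1)$ and $\mathbf Eh_+(J\otimes H)+o_{\mathbf P}(1)$. Since $\delta$ is arbitrary, the largest atom of $\|S\|$ tends to zero, and the last two probabilities differ by $o_{\mathbf P}(1)$.

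Apply this at the $j/k$-quantiles of $\|S\|$ for $1\le j<k$, which lie in $[0,3t]$. Monotonicity, followed by $k\to\infty$, gives the first limit in (3). The empirical distribution function of the $B$ draws is then uniformly consistent as well. So for every small $\delta$, w.h.p. $\hat q_{1-\alpha}$ lies between the true $(1-\alpha\pm\delta)$-quantiles. As the atoms vanish, this proves the second limit in (3) and the first bound in (4).

For the second bound in (4), let $\mathcal D(M)=\operatorname{diag}(z_j^\top Mz_j)_{j\le n}$, with $z_j$ as in Lemma B.1. The matrices $\mathcal D(X_i)$ satisfy (5), and $r\|\mathcal D(S)\|=\max_j|\hat L_{jj}/L_{jj}-1|$. Lemma B.1 and Gaussian concentration give $\|\mathcal D(H)\|\ge3bt/4$ w.h.p.

Apply Lemma B.2 to these diagonal matrices, with $K=8/b$ and $h=\phi_0(t(F_\beta-bt/2))$. It gives $F_\beta(J\otimes\mathcal D(S))\ge bt/2$ w.h.p. Therefore $\|\mathcal D(S)\|\ge bt/2-\beta^{-1}\log(2n)\ge bt/4$ w.h.p. ∎

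**Lemma B.1.** *Let $\mathbf e_i$ be the coordinate vectors. Put $z_i=L^{1/2}\mathbf e_i/\sqrt{d_i}$ for Theorem 1, and $z_i=\mathbf e_i$ for Theorem 2. There is $b=b(\kappa)\in(0,1/2]$ such that $\max_i\sigma(z_i)\ge2b$ and $\mathbf E\max_iz_i^\top Zz_i\ge2bt$.*

*Proof.* In the first case, Cauchy–Schwarz gives
$$\sigma(z_i)^2=\frac1\mu\sum_{e\ni i}\frac{(w(e)/d_i)^2}{p(e)}\ge\frac1{\mu\,\pi(i)}.$$
In the second case, $\sigma(z_i)^2=d_i/(2\|L\|)$. Either way, at least $n^{1/\kappa}$ of the variables $z_i^\top Zz_i$ have variance at least $1/(4\kappa)$.

Each $g_e$ occurs in at most two of these variables. Their correlation matrix $\Gamma$ therefore satisfies $\Gamma\preceq2I$, and so $\sum_j\Gamma_{ij}^2\le2$. Each row has at most eight entries exceeding $1/2$. Greedy selection gives at least $n^{1/\kappa}/8$ variables with pairwise correlations at most $1/2$. Their squared $L^2$ distances are at least $1/(4\kappa)$, and Sudakov's inequality applies. ∎

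**Lemma B.2.** *Assume only that the $X_i$ are i.i.d., centered, symmetric, of dimension at most $n$, and satisfy (5). Fix $K$, and let $\beta=Kt$ and $0\le\epsilon\le3rt$. Let*
$$h(M)=\phi(\log\operatorname{tr}e^{\beta M},\log\operatorname{tr}e^{2\beta M}),$$
*where the derivatives of $\phi$ through order four are bounded independently of $n$. Then*
$$|\mathbf Eh(J\otimes S)-\mathbf Eh(J\otimes H)|+|\mathbf Eh(J\otimes S)-\mathbf Eh(S^\circ)|+\operatorname{var}\big(\mathbf E[h(S^\circ)|Q]\big)\le Cr^2\ell^2.$$

*Proof.* Fix symmetric $M,T$. By Lemma E.3, $\operatorname{tr}e^{\beta(M+sT)}/\operatorname{tr}e^{\beta M}=\mathbf Ee^{sU}$ for a random variable with $|U|\le\beta\|T\|$. With $\rho=\rho_\beta(M)$, the arithmetic–geometric mean inequality gives
$$\mathbf EU^2=\beta^2\int_0^1\operatorname{tr}(\rho^aT\rho^{1-a}T)\,da\le\beta^2\operatorname{tr}(\rho T^2).$$
The derivatives of $\log\mathbf Ee^{sU}$ are cumulants of a tilted law, whose density is at most $e^{2\beta\|T\|}$ for $s\in[0,1]$. The same holds at $2\beta$.

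For $k\ge2$, each chain-rule term in $\partial_s^kh(M+sT)$ contains either a cumulant of order at least two or two first cumulants. With $\bar\rho=\frac12(\rho_\beta(M)+\rho_{2\beta}(M))$, it follows that for $k=2,3,4$ and $s\in[0,1]$,
$$\begin{aligned}|\partial_s^kh(M+sT)|&\le C\beta^k\|T\|^{k-2}e^{4\beta\|T\|}\operatorname{tr}(\bar\rho T^2),\\ |Dh(M)[T]|^2&\le C\beta^2\operatorname{tr}(\bar\rho T^2).\end{aligned}\tag{9}$$

*Means.* Replace summands one at a time. Expand to third order around the sum $M$ of the other summands, which is independent of the current summand $T$. Put $\omega=\operatorname{tr}(\bar\rho(I_2\otimes X_i^2))$, so that $\omega\le r^2$ and $\mathbf E\omega\le1/N$.

Each expected remainder is $O(\beta^4r^2/N)$. For $S$ and $S^\circ$, this follows from (9), $\beta r\to0$ and the exponential moments of $\xi_i$.

For $H$, use $\|T\|\le D:=\|Y_i\|+r/\vartheta$ and $T^2\preceq2I_2\otimes(Y_i^2+\vartheta^{-2}X_i^2)$. The variable $D$ is independent of $X_i$. By Lemma E.1 and $\ell/N=o(r^2)$, we have $\|D^2e^{4\beta D}\|_{L^2}\le Cr^2$. Given $M$, the nonnegative Gaussian quadratic form $\operatorname{tr}(\bar\rho(I_2\otimes Y_i^2))$ has $L^2$ norm at most $\sqrt3/N$. Cauchy–Schwarz gives the remainder bound.

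For $S$ versus $H$, the lower-order terms cancel. For $S$ versus $S^\circ$, the first-order terms have mean zero. For $k=2,3$, consider the homogeneous polynomial
$$P_k(x,y)=\partial_s^kh\big(M+s(xJ+yI_2)\otimes X_i\big)\big|_{s=0}.$$
By (9), it is $O(\beta^kr^{k-2}\omega)$ on $[-1,1]^2$, and hence so are its coefficients. Since $\mathbf E\xi_i=0$ and $\mathbf E\xi_i^2=\mathbf E\xi_i^3=1$, the difference $\mathbf E_\xi P_k(\xi_i,-\epsilon)-P_k(1,0)$ is $O(\epsilon^2\beta^2\omega)$ for $k=2$ and $O(\epsilon\beta^3r\omega)$ for $k=3$. The total error is
$$O(\epsilon^2\beta^2+\epsilon\beta^3r+\beta^4r^2)=O(r^2\ell^2).$$

*Variance.* Let $f=\mathbf E[h(S^\circ)|Q]$. Let $M$ be $S^\circ$ without its $i$th summand, and put $f_i=\mathbf E[h(M)|Q]$. A first-order expansion and (9) give
$$|f-f_i|\le C\,\mathbf E[\epsilon\beta\sqrt\omega+\beta^2\omega\,|\,Q].$$
Thus $\mathbf E(f-f_i)^2\le C(\epsilon^2\beta^2+\beta^4r^2)/N$. Lemma E.4 finishes the proof. ∎

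**Lemma B.3.** *The weights can be coupled, independently of $Q$, so that $\|S^*-\sum_i\xi_iX_i\|=o_{\mathbf P}(1/t)$.*

*Proof.* Draw an infinite sequence of uniform indices in $\{1,\dots,N\}$, and an independent $N'\sim\text{Poisson}(N)$. Let $W_i$ and $1+\xi_i$ count the occurrences of $i$ in the first $N$ and $N'$ draws, respectively.

Up to sign, the difference is the sum of the $X_i$ over $|N'-N|$ draws. The expected number of repeated indices among these is at most $\mathbf E(N'-N)^2/(2N)=1/2$. So repeats contribute $O_{\mathbf P}(r)$.

W.h.p. the rest is a sum of at most $N^{2/3}$ independent copies of $X_1$. By Lemma E.1 with $\theta=\ell^2$, its norm exceeds $3/\ell$ with probability at most
$$2n\exp\big(-3\ell+N^{-1/3}\ell^4e^{\ell^2r}\big).$$
This tends to zero because $\ell^2r=o(\ell)$ and $N\ge n^c$. ∎

## C Anti-concentration for rank-one Gaussian series

**Proposition C.1.** *Fix $b\in(0,1]$. Let $Z=\sum_eg_e\sqrt{\tau_e}v_ev_e^\top$ have dimension at most $n$ and at most $n^2$ terms, with $\|v_e\|=1$ and $\sum_e\tau_ev_ev_e^\top\preceq I$. Suppose that*
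$$\max_{\|u\|=1}\sigma(u)\ge b,\qquad \mathbf E\lambda_{\max}(Z)\ge bt.$$
*Let $H=A+Z$, where $A$ ranges over deterministic symmetric matrices with $\|A\|\le bt/8$. Then, for every $\delta>0$,*
$$\lim_{K\to\infty}\limsup_{n}\sup_A\mathbf P\big(F_{Kt}(H)-\lambda_{\max}(H)>\delta/t\big)=0,$$
$$\limsup_n\sup_{A,x}\mathbf P\big(|\lambda_{\max}(H)-x|\le\delta/t\big)\le C\delta/b^2.$$

All estimates below are uniform in $A$. Put $\sigma_0=b/13$ and
$$\mathcal U=\{u:\|u\|=1,\ \sigma(u)\ge\sigma_0\},\qquad \Lambda=\max_{u\in\mathcal U}u^\top Hu.$$
Write $\beta=Kt$ and $F=F_\beta(H)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, with orthonormal eigenvectors $\varphi_j$. Then $\Lambda\le\lambda_1\le F$, and all three are 1-Lipschitz functions of $g$ by (7). The proposition therefore follows from the next two lemmas.

**Lemma C.2.** *For all $x$ and $s>0$, $\mathbf P(x<\Lambda<x+s)\le Cst/b^2$.*

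**Lemma C.3.** *For every $\delta\in(0,1)$, $\lim_{K\to\infty}\limsup_n\sup_A\mathbf P(F-\Lambda\ge2\delta/t)=0$.*

Both rely on Gaussian integration by parts. For bounded Lipschitz $\chi$, and smooth $f$ with bounded first and second derivatives,
$$\mathbf E\big[\chi\,(g\cdot\nabla f-\Delta f)\big]=\mathbf E[\nabla\chi\cdot\nabla f].\tag{10}$$

*Proof of Lemma C.2.* The function $\Lambda$ is convex. Applying (10) to its mollifications gives $\mathbf E[\nabla\chi\cdot\nabla\Lambda]\le\mathbf E[\chi\,g\cdot\nabla\Lambda]$ for $\chi\ge0$. Almost everywhere, a maximizer $u$ satisfies $\|\nabla\Lambda\|=\sigma(u)\ge\sigma_0$ and $g\cdot\nabla\Lambda=u^\top Zu\le\|Z\|$. Take $\chi=\min\{1,(\Lambda-x)_+/s\}$, and use $\mathbf E\|Z\|\le Ct$. ∎

Lemma C.3 needs three auxiliary results.

### C.1 Polynomial filters

Let $m_0=\lfloor\ell^{2/3}\rfloor$. Call a polynomial *tame* if its degree is at most $m_0$ and its absolute coefficients sum to at most $\exp(\ell^{3/4})$.

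**Lemma C.4.** *W.h.p., the following holds for all $e$ and all tame $f$. If $u=f(H)v_e$ is a unit vector and $u^\top Hu\ge bt/2$, then $u\in\mathcal U$.*

*Proof. Step 1: fixed vectors have little spectral mass at large eigenvalues.* Let $\Phi$ be a vector polynomial in $g$ of degree at most $j$. Put $\Psi=Z\Phi$ and $A_e=\sqrt{\tau_e}v_ev_e^\top$. Integration by parts, $\sum_eA_e^2\preceq I$ and Lemma E.2(d) give
$$\mathbf E\|\Psi\|^2=\sum_e\mathbf E\big[\langle\partial_e\Psi,A_e\Phi\rangle+\langle A_e\Psi,\partial_e\Phi\rangle\big]\le2\sqrt{j+1}\,\|\Psi\|_{L^2}\|\Phi\|_{L^2}.$$
Hence, for every fixed unit vector $v$,
$$\|H^kv\|_{L^2}\le(bt/8+2\sqrt k)^k.\tag{11}$$
Let $P(g)$ project onto the eigenspaces of $H$ with $|\lambda|>bt/4$. Taking $k=\lfloor(b/32)^2\ell\rfloor$ gives
$$\mathbf E\|Pv\|^2\le(3/4)^{2k}\le n^{-c_0},\qquad c_0=c_0(b)>0.\tag{12}$$

*Step 2: comparison with a typical matrix.* Fix $v\in\{v_e\}$ and put $q_e=\sum_{j\le m_0}\mathbf E\langle v_e,H^jv\rangle^2$. By (7) and (11), $\sum_e\tau_eq_e\le n^{o(1)}$.

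Use hypercontractivity with exponent $10\ell$, Markov's inequality and a union bound. With probability at least $1-n^{-7}$,
$$|\langle v_e,H^jv\rangle|\le 3(10\ell)^{m_0/2}\sqrt{q_e}=n^{o(1)}\sqrt{q_e}\quad\text{for all }e\text{ and }j\le m_0.\tag{13}$$

Write $H'=A+Z(g')$ and $P'=P(g')$. Consider the set of $g'$ for which
$$\|H'\|\le3t,\qquad\|P'v\|^2+\sum_e\tau_eq_e\|P'v_e\|^2\le n^{-c_0/2}.$$
By (12) and Lemma E.1, this set has Gaussian measure at least $1/2$. By isoperimetry, with probability at least $1-n^{-9/2}$ we can write $g=g'+h$ with $g'$ in this set and $\|h\|\le3t$. A union bound makes this and (13) hold w.h.p. for all choices of $v$, with $g'$ depending on $v$.

*Step 3: conclusion.* By (13) and Cauchy–Schwarz, for $i\le m_0$,
$$\|P'Z(h)H^iv\|\le\sum_e|h_e|\sqrt{\tau_e}\,|\langle v_e,H^iv\rangle|\,\|P'v_e\|\le n^{-c_0/4+o(1)}.$$
The projection $P'$ commutes with $H'$, and
$$H^jv=(H')^jv+\sum_{i<j}(H')^{j-1-i}Z(h)H^iv.$$
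It follows that $\|P'f(H)v\|\le n^{-c_0/4+o(1)}$, uniformly over tame $f$. For $u$ as in the statement, (7) now yields
$$bt/2\le u^\top H'u+u^\top Z(h)u\le bt/4+o(1)+3t\,\sigma(u).$$
So $\sigma(u)\ge b/13$. ∎

Let $\Omega_0$ be the event that the conclusion of Lemma C.4 holds, $\|Z\|\le2t$, and $\lambda_1\ge3bt/4$. By Lemmas E.1 and E.2(a), it holds w.h.p.

Put $\nu_{ej}=\langle v_e,\varphi_j\rangle^2$ and $\nu_e(s)=\sum_{j:\lambda_j\ge s}\nu_{ej}$.

**Lemma C.5.** *On $\Omega_0$, let $s\in[0.6bt,\lambda_1]$. Let $m\le m_0$ be a positive integer, and suppose $am^2\ge\ell$. For each $e$ with $\nu_e(s)\ge a$, there is $u_e\in\mathcal U$ such that*
$$u_e^\top Hu_e\ge s-\frac{6t}{am^2},\qquad \sum_{e:\,\nu_e(s)\ge a}\tau_eu_eu_e^\top\preceq a^{-1}e^{2m\sqrt{(\lambda_1-s)/t}}\,I.$$

*Proof.* Let $U_{m-1}$ be the Chebyshev polynomial of the second kind, and put
$$f(\lambda)=m^{-1}U_{m-1}\big(1+(\lambda-s)/(6t)\big).$$
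The argument is nonnegative on the spectrum of $H$. The identity $U_{m-1}(\cos\theta)=\sin(m\theta)/\sin\theta$ and its hyperbolic version give, on that spectrum,
$$\begin{aligned}&|f(\lambda)|\le1\ \text{ and }\ (s-\lambda)f(\lambda)^2\le6t/m^2&&\text{if }\lambda\le s,\\&1\le f(\lambda)\le e^{m\sqrt{(\lambda-s)/t}}&&\text{if }\lambda\ge s.\end{aligned}$$
Thus $\|f(H)v_e\|^2\ge a$. With $u_e=f(H)v_e/\|f(H)v_e\|$, both inequalities follow from these bounds and (7).

The normalized polynomial has absolute coefficient sum at most $6^m/\sqrt a$, so it is tame. Also $u_e^\top Hu_e\ge0.6bt-6/t\ge bt/2$. Lemma C.4 gives $u_e\in\mathcal U$. ∎

### C.2 Counting directions near the top of the spectrum

Set $a=K^{-5/4}$ and $E_y=\{e:\nu_e(\lambda_1-y/t)\ge a\}$.

**Lemma C.6.** *For each sufficiently large fixed $K$, there is an event $\Omega\subset\Omega_0$ with $\mathbf P(\Omega^c)\le e^{-c\sqrt K}+o(1)$ on which*
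$$\sum_{e\in E_y}\tau_e\le e^{4K^{3/4}y}\qquad\text{for all integers }1\le y\le b\ell/8.$$

*Proof.* Let $Z'$ be an independent copy of $Z$, with expectation $\mathbf E'$. For integers $1\le y\le\ell$, put $\theta=\sqrt{y/\ell}$ and
$$\omega_y=\mathbf E'\max\{u^\top Z'u:\ \|u\|=1,\ u^\top Hu\ge\lambda_1-y/t\},$$
$$D_y=\mathbf E'\lambda_{\max}(A+Z\cos\theta+Z'\sin\theta)-\lambda_1.$$
Along the path $g\cos s+g'\sin s$, the velocity is a standard Gaussian vector independent of the position. Integrating along this path and applying Jensen's inequality (the Maurey–Pisier argument) gives $\mathbf Ee^{\lambda D_y}\le e^{\lambda^2\theta^2/2}$ for all real $\lambda$.

On $\Omega_0$, testing the maximum at the vectors defining $\omega_y$ gives
$$D_y\ge\omega_y\sin\theta-y/t-\theta^2\|Z\|/2\ge\omega_y\theta/2-2y/t.$$
So $\omega_y\le2D_y/\theta+4\sqrt y$. Summing the tails $\mathbf P(D_y/\theta>x\sqrt y)\le e^{-x^2y/2}$ over $y$ gives an event $\Omega$ of the stated probability on which
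$$\omega_y\le K^{1/4}\sqrt y\qquad(1\le y\le\ell).\tag{14}$$

Now let $y\le b\ell/8$. Apply Lemma C.5 with $s=\lambda_1-y/t$ and $m=\lceil K^{3/4}t\rceil$. It gives $u_e\in\mathcal U$ for $e\in E_y$, with
$$u_e^\top Hu_e\ge\lambda_1-2y/t,\qquad\sum_{e\in E_y}\tau_eu_eu_e^\top\preceq a^{-1}e^{3K^{3/4}y}I.$$
Given $g$, the covariance of $u_e^\top Z'u_e$ and $u_{e'}^\top Z'u_{e'}$ is
$$\Gamma_{ee'}=u_{e'}^\top\Big(\sum_k\tau_k\langle v_k,u_e\rangle^2v_kv_k^\top\Big)u_{e'}\ge0.$$
The matrix in parentheses has trace at most one. Hence $\sum_{e'\in E_y}\tau_{e'}\Gamma_{ee'}\le a^{-1}e^{3K^{3/4}y}$.

If $E_y$ is nonempty, choose a maximal $\mathcal T\subset E_y$ whose pairwise covariances are below $\sigma_0^2/2$. Every element of $E_y$ has covariance at least $\sigma_0^2/2$ with some element of $\mathcal T$, possibly itself. Therefore
$$\sum_{e\in E_y}\tau_e\le2\sigma_0^{-2}a^{-1}e^{3K^{3/4}y}\,|\mathcal T|.$$
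The variables indexed by $\mathcal T$ are $\sigma_0$-separated in $L^2$. Sudakov's inequality and (14) give $\log|\mathcal T|\le C\omega_{2y}^2/\sigma_0^2\le C_b\sqrt K\,y$. The claim follows for large $K$. ∎

### C.3 Proof of Lemma C.3

Fix $K$ large in terms of $b$ and $\delta$. Put $\rho=\rho_\beta(H)$, with eigenvalues $\rho_j=e^{\beta(\lambda_j-F)}$. We bound the terms of (10) on the event
$$\mathcal B=\Omega\cap\{F-\Lambda\ge\delta/t\}.$$

*The gradient.* Let $s=F-\delta/(2t)$, which is at least $0.6bt$. If some $\nu_e(s)\ge\ell^{-1/6}$, then Lemma C.5 with $m=m_0$ gives $\Lambda\ge s-O(\ell^{-2/3})>F-\delta/t$. This is impossible on $\mathcal B$. So for every $e$,
$$v_e^\top\rho v_e\le\ell^{-1/6}+e^{-K\delta/2}\le2e^{-K\delta/2}.\tag{15}$$
By (7),
$$\|\nabla F\|^2=\sum_e\tau_e(v_e^\top\rho v_e)^2\le2e^{-K\delta/2}.\tag{16}$$

*The radial derivative.* The entropy of $(\rho_j)$ is at most $\ell$, so $\operatorname{tr}(\rho H)\ge F-\ell/\beta$. Thus
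$$g\cdot\nabla F=\operatorname{tr}(\rho Z)\ge3bt/4-t/K-bt/8\ge bt/2.\tag{17}$$

*The Laplacian.* Differentiate twice and discard the nonpositive term $-\beta\|\nabla F\|^2$. For every $g$, this gives
$$\begin{aligned}\Delta F&\le\sum_e\tau_e\sum_{j,k}\nu_{ej}\nu_{ek}\frac{\rho_j-\rho_k}{\lambda_j-\lambda_k}\\&\le2\sum_{e,j}\tau_e\nu_{ej}\rho_j\sum_{k:\lambda_k\le\lambda_j}\nu_{ek}\min\Big\{\beta,\frac1{\lambda_j-\lambda_k}\Big\},\end{aligned}$$
where the quotient means $\beta\rho_j$ at equal eigenvalues. The weights $\tau_e\nu_{ej}\rho_j$ sum to at most one, so $\Delta F\le2\beta$ everywhere.

Let $k_0=\lceil16/b\rceil$, and split the inner sum at $\lambda_j-\lambda_k=k_0/t$. Then
$$\Delta F\le2t/k_0+2\beta a+2\beta\Theta,$$
where $\Theta$ is the total weight of the pairs $(e,j)$ with $\nu_e(\lambda_j-k_0/t)\ge a$.

Group these pairs by $y=\lfloor t(\lambda_1-\lambda_j)\rfloor$. In group $y$, we have $\rho_j\le e^{-Ky}$ and $e\in E_{y+1+k_0}$. The groups with $y>b\ell/10$ have total weight at most $ne^{-Kb\ell/10}=o(1)$. For the other groups, use Lemma C.6 and (15). On $\mathcal B$,
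$$\Theta\le o(1)+\sum_{y\ge0}e^{4K^{3/4}(y+1+k_0)}\min\{e^{-Ky},2e^{-K\delta/2}\}\le e^{-K\delta/8}.$$
The last step bounds the minimum by the geometric mean and uses that $K$ is large. Consequently,
$$\Delta F\le bt/8+2t\big(K^{-1/4}+Ke^{-K\delta/8}\big)\le bt/4.\tag{18}$$

*Integration by parts.* Apply (10) with $f=F$ and
$$\chi=\min\{1,(t(F-\Lambda)/\delta-1)_+\}.$$
This function is $(2t/\delta)$-Lipschitz and equals one when $F-\Lambda\ge2\delta/t$. Both $\chi$ and $\nabla\chi$ vanish when $F-\Lambda<\delta/t$.

Use (16)–(18) on $\mathcal B$. On $\Omega^c$, use $\|\nabla F\|\le1$ and $g\cdot\nabla F-\Delta F\ge-\|Z\|-2\beta$, together with $\mathbf E\|Z\|^2\le Ct^2$. Dividing by $t$ gives
$$\frac b4\,\mathbf P(F-\Lambda\ge2\delta/t)\le\frac{3}{\delta}e^{-K\delta/4}+C\Big(\frac1\delta+K\Big)\sqrt{\mathbf P(\Omega^c)}.$$
Let $n\to\infty$ and then $K\to\infty$. ∎

## D Proof of Theorem 3

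Let $k=n-1$ and $m=N/k\sim\gamma\ell^2$. On a tree, ER sampling is uniform, and the differences $x_i-x_j$ across edges can be chosen freely. Let $N_e$ and $N_e^*$ be the original and resampled edge counts. Chernoff's bound gives $\max_e|N_e/m-1|=o_{\mathbf P}(1)$. When all $N_e>0$,
$$\psi_{\rm rel}(\hat L,L)=\max_e|N_e/m-1|,\qquad\psi_{\rm rel}(\hat L^*,\hat L)=\max_e|N_e^*/N_e-1|.$$

Put $I(\epsilon)=(1+\epsilon)\log(1+\epsilon)-\epsilon$. For fixed real $x$, define $\epsilon_x>0$ by
$$ke^{-mI(\epsilon_x)}=\sqrt{4\pi\ell}\,e^{-x}.$$
Then $I_x:=I(\epsilon_x)\sim\ell/m$ and $\epsilon_x\sim\sqrt{2\ell/m}$. For fixed $x'>x$, we have $\epsilon_{x'}-\epsilon_x\sim(x'-x)/\sqrt{2\ell m}\gg1/m$.

*Poissonization.* In either statistic, replace the $N$ draws forming the numerators by a Poisson$(N)$ number of draws. W.h.p. this adds or removes at most $n^{0.6}$ draws, each hitting any given edge with probability at most $2/k$. The probability that some edge is hit three times is $O(n^{-0.2})$. So each statistic changes by $O(1/m)$ w.h.p., which is negligible on the scale of $\epsilon_x$. We may therefore treat the numerators as independent Poisson variables, with means $m$ or, conditionally on $Q$, means $N_e$.

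*Tails.* Let $Y$ be Poisson with mean $\lambda\sim m$. Stirling's formula and summation of the asymptotically geometric upper tail give, uniformly in such $\lambda$,
$$\mathbf P\big(Y>\lambda(1+\epsilon_x)\big)\sim\frac{e^{-\lambda I_x}}{\epsilon_x\sqrt{2\pi\lambda}}\sim\frac{e^{-\lambda I_x}}{\sqrt{4\pi\ell}}.$$
The lower tail is at most $e^{-\lambda\epsilon_x^2/2}$. This is of smaller order, because $\lambda(\epsilon_x^2/2-I_x)\asymp\sqrt\ell$. Therefore
$$\mathbf P\big(\psi_{\rm rel}(\hat L,L)\le\epsilon_x\big)\to\exp(-e^{-x}).\tag{19}$$

*The bootstrap law.* The conditional exceedance probabilities are uniformly small. Their sum is $(1+o_{\mathbf P}(1))e^{-x}T$, where $T=k^{-1}\sum_ee^{-I_x(N_e-m)}$.

For $j=1,2$, the binomial generating function gives
$$\mathbf Ee^{-jI_x(N_e-m)}=e^{jmI_x}\Big(1+\frac{e^{-jI_x}-1}{k}\Big)^N\to e^{j^2/(2\gamma)}.$$
Distinct terms of $T$ have nonpositive covariance, since $1+2z\le(1+z)^2$ for $z=(e^{-I_x}-1)/k$. Hence $T\to e^{1/(2\gamma)}$ in probability, and
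$$\mathbf P\big(\psi_{\rm rel}(\hat L^*,\hat L)\le\epsilon_x\,|\,Q\big)\xrightarrow{\mathbf P}\exp\big(-e^{1/(2\gamma)}e^{-x}\big).$$
Let $x_*$ make this limit equal to $1-\alpha$. For every $\delta>0$, w.h.p. $\epsilon_{x_*-\delta}\le\hat q_{1-\alpha}\le\epsilon_{x_*+\delta}$. By (19), the coverage tends to $\exp(-e^{-x_*})=(1-\alpha)^{\exp(-1/(2\gamma))}$. ∎

## E Background results

**Lemma E.1** (Tropp, 2012). *Let $T_i$ be independent centered symmetric $D\times D$ matrices with $\|\sum_i\mathbf ET_i^2\|\le v$. If they are Gaussian, then $\mathbf P(\|\sum_iT_i\|\ge x)\le2De^{-x^2/(2v)}$. If instead $\|T_i\|\le r$, then for every $\theta>0$,*
$$\mathbf P\Big(\Big\|\sum_iT_i\Big\|\ge x\Big)\le2D\exp\big(-\theta x+\tfrac12v\theta^2e^{\theta r}\big).$$

**Lemma E.2** (see Boucheron et al., 2013; Janson, 1997). *Let $g$ be a standard Gaussian vector.*

- *(a) If $f$ is 1-Lipschitz, then $\mathbf P(|f(g)-\mathbf Ef(g)|\ge x)\le2e^{-x^2/2}$.*
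- *(b) (Isoperimetry.) If $\mathbf P(g\in\mathcal G)\ge1/2$, then $\mathbf P(\operatorname{dist}(g,\mathcal G)\ge x)\le e^{-x^2/2}$.*
- *(c) (Sudakov.) If $k$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $s$, their expected maximum is at least $cs\sqrt{\log k}$.*
- *(d) If $f$ is a polynomial in $g$ of degree at most $m$, then $\mathbf E\|\nabla f\|^2\le m\,\mathbf Ef^2$. Also (hypercontractivity), $\|f\|_{L^q}\le q^{m/2}\|f\|_{L^2}$ for $q\ge2$.*

**Lemma E.3** (Stahl, 2013). *For symmetric $M$ and $T$, there is a nonnegative measure $\nu$ on $[-\|T\|,\|T\|]$ such that $\operatorname{tr}e^{M+sT}=\int e^{sy}\,\nu(dy)$ for all real $s$.*

**Lemma E.4** (Efron–Stein; see Boucheron et al., 2013). *Let $f$ and $f_i$ be square-integrable functions of independent variables, where $f_i$ does not depend on the $i$th variable. Then $\operatorname{var}(f)\le\sum_i\mathbf E(f-f_i)^2$.*
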